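\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sset}{\mathcal S}
\newcommand{\aset}{\mathcal A}
\newcommand{\polset}{\mathcal P}
\newcommand{\out}{\operatorname{out}}

\title{Convergence of Optimistic Policy Iteration with Multi-Step Targets:\\ $\lambda$-Returns and Nothing Else}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic policy iteration with Monte Carlo targets was recently shown to converge when the actions of each state are sampled equally often, even if the states are not. Whether this remains true with bootstrapping was left open. This paper answers the question for every weighted average of $n$-step returns. With a fixed distribution of initial states, the algorithm converges on every finite discounted or episodic Markov decision process if and only if its target is a $\lambda$-return. Thus TD($\lambda$) control converges for every $\lambda\in[0,1]$, with no restriction on the discount factor or the initial estimate. In contrast, $n$-step returns with $n\ge2$, truncated $\lambda$-returns and mixtures of one-step and Monte Carlo returns can oscillate forever. Convergence of $\lambda$-returns persists when the state distribution adapts slowly to the data. If it may change arbitrarily, only $\lambda=0$ and $\lambda=1$ are safe. The convergence proof shows that the greedy action has no regret in any state and then averages the Bellman equation over time. The counterexamples turn any departure from geometric weights, however small, into a self-sustaining oscillation.
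\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, optimistic policy iteration, TD($\lambda$), multi-step returns, convergence analysis

\section{Introduction}

A reinforcement-learning algorithm must decide how long to follow its policy before falling back on its own value estimates. One step gives $Q$-learning and a full episode gives Monte Carlo control. In between lie the $n$-step returns, the $\lambda$-returns and other averages of $n$-step returns, known as compound returns \citep{Daley2024}. For a fixed policy, every such choice converges. Optimistic policy iteration (OPI), however, makes its policy greedy after every update. A multi-step target then depends discontinuously on the estimate, and convergence has been a recognised difficulty since \citet{Sutton1999}.

The available guarantees are partial. $Q$-learning converges under essentially any sampling scheme \citep{Tsitsiklis1994}. \citet{Tsitsiklis2002} proved convergence of OPI with Monte Carlo and TD($\lambda$) targets when all components of the estimate are updated equally often. Other results restrict the discount factor \citep{Delattre2025}, bound $\lambda$ in terms of it \citep{Harutyunyan2016}, or place conditions on the traces and the initial estimate \citep{Munos2016}. Some restriction is needed, because unequal update frequencies can prevent convergence \citep{Williams1993,Bertsekas1996,Chen2026,Oliviers2026b}. \citet{Oliviers2026a} found a mild one. They showed that Monte Carlo OPI converges when the initial action of each episode is sampled uniformly, whatever the frequencies of the initial states, and they proposed extending this result to temporal-difference targets.

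This paper determines exactly how far that extension goes (Theorem~\ref{thm:main}). For fixed state frequencies, it holds for all $\lambda$-returns and for no other compound return. In particular, it fails for the two-step return. For arbitrarily varying state frequencies, it holds only for the one-step and Monte Carlo returns. Geometric weights are therefore more than a computational convenience: they are the only weights for which convergence does not depend on how often each state is sampled.

Neither existing proof covers the positive result. The commutation argument of \citet{Tsitsiklis2002} needs equal state frequencies, and the argument of \citet{Oliviers2026a} needs policies that improve monotonically, which bootstrapping destroys. We show that monotone improvement survives locally, in an auxiliary MDP that depends on the current estimate. This does not give convergence directly, but it bounds the number of significant policy changes per unit of time. The greedy action in each state then has no regret, and averaging the Bellman equation over time identifies the limit. For the converse, we express non-geometric weights through their renewal sequence and use the irregularity of that sequence to build oscillators.

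Section~\ref{sec:prelim} defines the algorithm. Section~\ref{sec:results} states the classification, proves convergence and constructs the counterexamples. Section~\ref{sec:discussion} discusses consequences and limitations, and the Appendix proves three supporting lemmas. Inequalities between functions hold componentwise, and $\|\cdot\|$ is the maximum norm.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Finite Markov decision processes}

A Markov decision process (MDP) has a finite set $\sset$ of non-terminal states, finite action sets $\aset(s)$, bounded rewards with means $\bar r(s,a)$, transition probabilities $p(s'\mid s,a)$ and a discount factor $\gamma\le1$. We assume that $\gamma<1$ or that the MDP is \emph{episodic}, meaning that every policy terminates almost surely. Rewards and values are zero after termination.

Let $\polset$ be the set of deterministic policies. For $\pi\in\polset$ and a function $q$ on state-action pairs, define
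\[
(P_\pi q)(s,a):=\gamma\sum_{s'\in\sset}p(s'\mid s,a)\,q(s',\pi(s')),
\qquad T_\pi q:=\bar r+P_\pi q,
\qquad Tq:=\max_{\pi}T_\pi q .
\]
The action values $q_\pi$ and the optimal action values $q_*$ are the fixed points of $T_\pi$ and $T$. We write $\polset(q)$ for the policies that are greedy with respect to $q$. They satisfy $T_\pi q=Tq$.

Let $\xi(s,a)\ge1$ be the largest expected discounted number of steps from $(s,a)$. Then $P_\pi\xi\le\xi-1\le\bar\gamma\xi$ for every $\pi$ and some $\bar\gamma<1$. Hence each $T_\pi$ is a $\bar\gamma$-contraction in the norm $\|q\|_\xi:=\|q/\xi\|$.

\subsection{Optimistic policy iteration with multi-step targets}

\subsubsection{Target}

Let $w$ be a probability distribution on $\{1,2,\dots,\infty\}$, and let $N$ denote a random \emph{horizon} with law $w$. The expected target of a policy $\pi$ is
\[
H_\pi q:=\sum_{1\le n\le\infty}w_n\,T_\pi^nq,\qquad\text{where } T_\pi^\infty q:=q_\pi .
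\]
The map $H_\pi$ is monotone, is a $\bar\gamma$-contraction in $\|\cdot\|_\xi$, and fixes $q_\pi$.

We call $w$ \emph{geometric} if $\Prob(N>j)=\lambda^j$ for all $j\ge1$ and some $\lambda\in[0,1]$. The target is then the $\lambda$-return. The case $\lambda=0$ is the one-step return, and $\lambda=1$ is the Monte Carlo return. Since $T_\pi^{j+1}q-T_\pi^jq=P_\pi^j(T_\pi q-q)$, geometric weights give
\begin{equation}
\label{eq:geometric}
H_\pi q-q=(I-\lambda P_\pi)^{-1}(Tq-q),\qquad\forall\,\pi\in\polset(q).
\end{equation}

\subsubsection{Update}

At iteration $k$, the algorithm selects $\pi_k\in\polset(q_k)$, samples an initial pair $(s_0,a_0)$ from a distribution $\sigma_k$, and follows $\pi_k$ from there. It computes
\[
G_k:=\sum_{n}w_n\Big(\sum_{t<n}\gamma^tr_t+\gamma^nq_k(s_n,\pi_k(s_n))\Big),
\]
with no bootstrap term for $n=\infty$, and updates the initial pair only:
\[
q_{k+1}=q_k+\alpha_kX_k,\qquad X_k(s,a):=\mathbf 1\{(s,a)=(s_0,a_0)\}\,\big(G_k-q_k(s,a)\big).
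\]
We use only two properties of $G_k$: its conditional mean is $(H_{\pi_k}q_k)(s_0,a_0)$, and its conditional variance is at most a constant times $1+\|q_k\|^2$. All results therefore also hold if a single horizon is drawn from $w$ in each episode.

\begin{assumption}[Standing assumptions]
\label{asp:standing}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Learning rates.} The deterministic sequence $\alpha_k\in(0,1]$ is nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\item \textbf{Tie-breaking.} Given the past, ties are broken independently across states, and each greedy action is selected with probability at least $\beta>0$.
\item \textbf{Uniform actions.} We have $\sigma_k(s,a)=\mu_k(s)\ge\mu_{\min}>0$ for all $k$, $s$ and $a$. The \emph{state frequencies} $\mu_k$ may depend on the past.
\end{enumerate}
\end{assumption}

Let $t_n:=\sum_{k<n}\alpha_k$. We call the state frequencies \emph{slowly varying} if, almost surely,
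\begin{equation}
\label{eq:slow}
\sum_{k<n}\|\mu_{k+1}-\mu_k\|=o(t_n).
\end{equation}
Constant frequencies are a special case.

\subsubsection{Basic properties}

Let $\mathcal F_k$ be the information available once $\pi_k$ and $\mu_k$ have been chosen. With $\delta_k:=H_{\pi_k}q_k-q_k$, we have $\E[X_k\mid\mathcal F_k]=\mu_k\delta_k$. The following facts are standard and hold for every $w$.

\begin{lemma}
\label{lem:basic}
Under Assumption~\ref{asp:standing}, the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item The sequence $(q_k)$ is bounded. For any bounded adapted sequence $(c_k)$ and any pair $(s,a)$, the series $\sum_k\alpha_kc_k\,(X_k-\mu_k\delta_k)(s,a)$ converges.
\item $\limsup_kq_k\le q_*$.
\item If $q_*$ is a limit point of $(q_k)$, then $q_k\to q_*$.
\end{enumerate}
\end{lemma}

\section{Results}
\label{sec:results}

Given a class of state frequencies, we call $w$ \emph{safe} if $q_k\to q_*$ almost surely for every MDP, every initial estimate and all frequencies in the class.

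\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asp:standing} hold, and let $w$ be any distribution on $\{1,2,\dots,\infty\}$.
\begin{enumerate}[label=(\alph*)]
\item The distribution $w$ is safe for constant state frequencies if and only if it is geometric. In that case it is also safe for slowly varying frequencies.
\item Suppose that $\alpha_k=c_1/(k+c_2)^{c_3}$ with $c_3\in(1/2,1]$. Then $w$ is safe for arbitrary deterministic sequences of state frequencies if and only if it is geometric with $\lambda\in\{0,1\}$.
\end{enumerate}
\end{theorem}

The sufficiency in (b) is not new. It is the convergence of $Q$-learning for $\lambda=0$ \citep{Tsitsiklis1994} and the main theorem of \citet{Oliviers2026a} for $\lambda=1$. The form of the learning rates in (b) serves only to meet the hypotheses of the latter. The remaining statements are Propositions~\ref{prop:convergence}, \ref{prop:varying}, \ref{prop:finite} and~\ref{prop:infinite}.

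\subsection{$\lambda$-returns converge with slowly varying state frequencies}

Throughout this subsection, $w$ is geometric.

\subsubsection{Policies improve locally}

Fix an estimate $\bar q$. For $\pi\in\polset(\bar q)$, define
\[
\bar\delta_\pi:=H_\pi\bar q-\bar q,\qquad \bar v_\pi(s):=\bar\delta_\pi(s,\pi(s)).
\]
By \eqref{eq:geometric}, these are the action values and state values of $\pi$ in an auxiliary MDP with rewards $T\bar q-\bar q$ and discount factor $\lambda\gamma$. This reading of the $\lambda$-return goes back to \citet{BertsekasIoffe1996}. It has two consequences. First, $\bar v_\pi$ determines $\bar\delta_\pi$. Second, the Policy Improvement Theorem gives, for $\pi,\pi'\in\polset(\bar q)$,
\begin{equation}
\label{eq:improvement}
\bar\delta_\pi(s,\pi'(s))\ge\bar v_\pi(s)\quad\forall\,s
\qquad\Longrightarrow\qquad \bar v_{\pi'}\ge\bar v_\pi .
\end{equation}

The next lemma bounds how often $\bar v_{\pi_k}$ changes near $\bar q$. Its proof adapts the seed event of \citet{Oliviers2026a}. Summation by parts replaces their growth and lock-in events.

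\begin{lemma}
\label{lem:switches}
There are a ball $\mathcal B$ centred at $\bar q$ and a constant $C$ with the following properties. First, $\polset(q)\subseteq\polset(\bar q)$ for all $q\in\mathcal B$. Second, from any stopping time at which $q_k\in\mathcal B$, the number of changes of $\bar v_{\pi_k}$ before $q_k$ leaves $\mathcal B$ has conditional second moment at most $C$.
\end{lemma}

\begin{proof}
Let $g>0$ be a lower bound on the nonzero numbers among $|\bar\delta_\pi(s,a)|$ and $|\bar\delta_\pi(s,a)-\bar v_\pi(s)|$. Choose $\mathcal B$ so small that $\polset(q)\subseteq\polset(\bar q)$ and $\|H_\pi q-q-\bar\delta_\pi\|\le g/4$ for all $q\in\mathcal B$ and $\pi\in\polset(\bar q)$.

Let $k_0$ be a stopping time with $q_{k_0}\in\mathcal B$, and write $\pi:=\pi_{k_0}$. Let $k_1$ be the first later time at which $q_k\notin\mathcal B$ or $\bar v_{\pi_k}\ne\bar v_\pi$. Then $\|\delta_k-\bar\delta_\pi\|\le g/4$ for $k_0\le k<k_1$. Call $(s,a)$ \emph{bad} if $\bar\delta_\pi(s,a)<\bar v_\pi(s)$. For each bad pair, consider the unweighted walk
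\[
S_k:=\sum_{j=k_0}^{k-1}\big(X_j(s,\pi(s))-X_j(s,a)\big).
\]
Since $\pi$ is greedy at time $k_0$, summation by parts gives
\begin{equation}
\label{eq:abel}
q_k(s,\pi(s))-q_k(s,a)\ge\alpha_{k-1}S_k+\sum_{j=k_0+1}^{k-1}(\alpha_{j-1}-\alpha_j)S_j .
\end{equation}
Hence, as long as the walk has stayed nonnegative, this gap is nonnegative, and it is positive whenever the walk is.

A bad pair satisfies $\bar v_\pi(s)\ge g$ or $\bar\delta_\pi(s,a)\le-g$. Call step $k$ \emph{favourable} to it if $X_k(s,\pi(s))\ge g/2$ in the first case, or if $X_k(s,a)\le-g/2$ in the second. Such a step adds at least $g/2$ to the walk of this pair and decreases no other walk. By Cantelli's inequality and Assumption~\ref{asp:standing}.(3), it has conditional probability at least some $p_0>0$ whenever $k_0\le k<k_1$.

Fix an integer $m$. Require $m$ favourable steps for each bad pair in turn, stopping at $k_1$ if this comes first. Require also that the policy selected after each of these steps uses no bad pair. By \eqref{eq:abel}, every state then has a greedy action that is not bad. So if there are $d$ state-action pairs, the requirements hold with probability at least $(p_0\beta^{|\sset|})^{md}$.

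After this phase, each walk is at least $mg/2$. Until $k_1$, its increments have conditional mean at least $\mu_{\min}g/2$, because both actions have the same sampling probability. Their conditional variance is at most a constant $v$. The H\'ajek--R\'enyi--Chow inequality \citep{Chow1960} states that a martingale $(Z_j)$ with $Z_0=0$ and increment variances at most $v$ satisfies $\Prob(\exists j:|Z_j|\ge d_j)\le v\sum_jd_j^{-2}$ for increasing $d_j>0$. The probability that some walk becomes nonpositive by time $k_1$ is therefore at most
\[
d\,v\sum_{j\ge1}\big(mg/2+j\mu_{\min}g/2\big)^{-2},
\]
which is below $1/2$ for large $m$.

Thus, with conditional probability at least some $p>0$, either $k_1=\infty$, or $q_{k_1}\notin\mathcal B$, or $\pi_{k_1}$ uses no bad pair. If only the last alternative holds, then \eqref{eq:improvement} shows that $\sum_s\bar v_{\pi_k}(s)$ strictly increases at time $k_1$. This cannot happen $|\polset|$ times in a row. So the probability of at least $i|\polset|$ changes is at most $(1-p^{|\polset|})^i$.
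\end{proof}

\subsubsection{Greedy actions have no regret}

Let $V_k(s):=\max_aq_k(s,a)$, and define the \emph{overshoot}
\[
o_k(s):=V_{k+1}(s)-q_{k+1}(s,\pi_k(s))\ge0 .
\]
Then
\begin{equation}
\label{eq:V}
V_{k+1}(s)-V_k(s)=\alpha_kX_k(s,\pi_k(s))+o_k(s).
\end{equation}
The total overshoot is the regret of always following the leading action in $s$. It is classical that following the leader has little regret when the leader rarely changes \citep{Fudenberg1995,Monderer1997}. Lemma~\ref{lem:switches} provides a version of this property.

\begin{lemma}
\label{lem:regret}
Almost surely, $\sum_{k<n}o_k(s)=o(t_n)$ for every state $s$.
\end{lemma}

\begin{proof}
Fix $R,\epsilon>0$. By Lemma~\ref{lem:basic}, it suffices to work on the event $\sup_k\|q_k\|\le R$. For each $\bar q$, shrink the ball of Lemma~\ref{lem:switches} until $\|H_\pi q-q-\bar\delta_\pi\|\le\epsilon$ on it. Finitely many of the concentric balls of half the radius cover $\{\|q\|\le R\}$.

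Divide time into \emph{epochs}. At the start of an epoch, choose a half-ball that contains $q_k$, and end the epoch when $q_k$ leaves the corresponding full ball. Divide each epoch into \emph{blocks} on which $\bar v_{\pi_k}$ is constant. By Lemma~\ref{lem:basic}.(i), $\|q_{k'}-q_k\|\le C'(t_{k'}-t_k)+o(1)$ as $k\to\infty$, uniformly in $k'\ge k$. Hence $O(t_n)$ epochs begin before iteration $n$. By Lemma~\ref{lem:switches} and the martingale law of large numbers, they contain $O(t_n)$ blocks almost surely.

Consider a block $\{k_0,\dots,k_1\}$, and let $a:=\pi_{k_1}(s)$. Since $V_{k_1}(s)=q_{k_1}(s,a)$ and $V_{k_0}(s)\ge q_{k_0}(s,a)$, equation \eqref{eq:V} gives
\[
\sum_{k=k_0}^{k_1-1}o_k(s)\le\sum_{k=k_0}^{k_1-1}\alpha_k\big(X_k(s,a)-X_k(s,\pi_k(s))\big).
\]
On the block, both $\delta_k(s,a)$ and $\delta_k(s,\pi_k(s))$ lie within $\epsilon$ of the common value $\bar v_{\pi_k}(s)$. By Lemma~\ref{lem:basic}.(i), the right-hand side is at most $2\epsilon(t_{k_1}-t_{k_0})+o(1)$ as $k_0\to\infty$. The last overshoot satisfies $o_{k_1}(s)\le\|q_{k_1+1}-q_{k_1}\|=o(1)$. The same bounds apply to an unfinished block. Summing over the blocks yields $\limsup_nt_n^{-1}\sum_{k<n}o_k(s)\le2\epsilon$, and $\epsilon$ was arbitrary.
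\end{proof}

\subsubsection{Global convergence}

It remains to pass from no regret in each state to global optimality. This step is in the spirit of \citet{EvenDar2009}.

\begin{proposition}
\label{prop:convergence}
Let Assumption~\ref{asp:standing} hold. If $w$ is geometric and the state frequencies are slowly varying, then $q_k\to q_*$ almost surely.
\end{proposition}

\begin{proof}
Write $\langle y\rangle_n:=t_n^{-1}\sum_{k<n}\alpha_ky_k$ for the time average of a sequence $(y_k)$. Divide \eqref{eq:V} by $\mu_k(s)$ and sum. By Lemma~\ref{lem:basic}.(i),
\[
\sum_{k<n}\alpha_k\delta_k(s,\pi_k(s))
=\sum_{k<n}\frac{V_{k+1}(s)-V_k(s)}{\mu_k(s)}-\sum_{k<n}\frac{o_k(s)}{\mu_k(s)}+O(1).
\]
The first sum on the right is $o(t_n)$, by summation by parts, boundedness and \eqref{eq:slow}. The second is $o(t_n)$ by Lemma~\ref{lem:regret}. The same argument with $q_k(s,a)$ in place of $V_k(s)$ involves no overshoot. Hence
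\[
\big\langle\delta(s,\pi(s))\big\rangle_n\to0
\quad\text{and}\quad
\big\langle\delta(s,a)\big\rangle_n\to0,\qquad\forall\,s,a .
\]
By \eqref{eq:geometric},
\[
(Tq_k-q_k)(s,a)=\delta_k(s,a)-\lambda\gamma\sum_{s'}p(s'\mid s,a)\,\delta_k(s',\pi_k(s')),
\]
so $\langle Tq-q\rangle_n\to0$. For an optimal policy $\pi_*$, we have $Tq_k-q_k\ge T_{\pi_*}q_k-q_k=(I-P_{\pi_*})(q_*-q_k)$. The matrix $(I-P_{\pi_*})^{-1}$ is nonnegative, and therefore $\limsup_n\langle q_*-q\rangle_n\le0$. Together with Lemma~\ref{lem:basic}.(ii), this gives $\langle\|q-q_*\|\rangle_n\to0$. So $q_*$ is a limit point of $(q_k)$, and Lemma~\ref{lem:basic}.(iii) completes the proof.
\end{proof}

\subsection{Counterexamples reduce to deterministic systems}
\label{sec:reduction}

We say that $w$ \emph{fails} for a class of state frequencies if there are an episodic MDP with at most two actions per state, an initial estimate and a number $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1]$ and every $p<1$, some frequencies in the class make $(q_k)$ nonconvergent with probability at least $p$. This is stronger than being unsafe.

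Our counterexamples have deterministic nonpositive rewards. We call their negatives \emph{costs} and work with the cost estimates $-q_k$, which greedy policies minimise. Costs are zero unless stated otherwise.

\subsubsection{Removing the noise}

Give each state a \emph{rate} $\nu(s)>0$, and set $\mu(s):=\varepsilon\nu(s)$ for a small $\varepsilon>0$. The remaining probability goes to an extra state that terminates immediately. Iteration $k$ takes place at time $\varepsilon t_k$. In Section~\ref{sec:varying}, the rates switch between finitely many values at prescribed iterations.

\begin{definition}
Given $\eta>0$, a function $z$ \emph{tracks} a signal $y$ at rate $\nu$ if it is absolutely continuous and $|\dot z-\nu(y-z)|\le\nu\eta$ almost everywhere. An \emph{$\eta$-path} consists of cost estimates $x(t)\ge-\eta$ and policies $\pi(t)$, for $t\ge0$, with two properties. The policy $\pi(t)$ minimises $x(t)$ in every state up to $\eta$. Each component of $x$ tracks its undiscounted target $-H_{\pi(t)}(-x(t))$ at the rate of its state.
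\end{definition}

\begin{lemma}
\label{lem:path}
Consider an episodic MDP with nonnegative costs in which no policy has an expected total cost above $\bar J$. Let $0\le-q_0\le R$ and $\eta>0$. There is a $\gamma_0<1$ such that the following holds for each $\gamma\in[\gamma_0,1]$, with probability tending to one as $\varepsilon\to0$. There is an $\eta$-path with $x(0)=-q_0$, with $\|x(t)\|\le R+\bar J+1$ for all $t$, and with $\|x(\varepsilon t_k)+q_k\|\le\eta$ for all $k$.
\end{lemma}

It therefore suffices to make all such $\eta$-paths oscillate with a fixed amplitude when $\eta$ is small.

\subsubsection{The renewal sequence}

Let $u_n$ be the probability that some partial sum of independent horizons $N_1,N_2,\dots$ equals $n$. Thus $u_0=1$ and $u_n=\sum_{j=1}^nw_ju_{n-j}$. Let
\[
\theta:=1/\E[N]\in[0,1].
\]
The identity $\sum_nu_nz^n=(1-\sum_{n<\infty}w_nz^n)^{-1}$ shows that $w$ is geometric if and only if $u_1=u_2=\cdots$. If $w$ is not geometric, we fix $h,h'\ge1$ with
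\[
\kappa:=u_{h'}-u_h\in(0,1].
\]

\subsubsection{Circuits}

Suppose that $0<\theta<1$. We build MDPs from three kinds of element, each with its own rate and a common tolerance $\eta$.
\begin{itemize}
\item A \emph{register} is a variable that tracks a fixed combination of registers and outputs of other elements. The weights are nonnegative and sum to at most one.
\item A \emph{selector} has input registers $(x,x')$ and a cost $\Delta>0$. Its variables $A$ and $B$ track $x$ and $\Delta+x'$. It picks the smaller of $A$ and $B$, up to $\eta$. Its output is
\[
\theta A+(1-\theta)x\ \text{ if it picks $A$},\qquad
\theta B+(1-\theta)(\Delta+x')\ \text{ if it picks $B$}.
\]
\item A \emph{rising detector} has an input register $x$ and a threshold $\tau>0$. Its variable $z$ tracks $x$. Its output is
\[
(1-\theta)x+\theta z+\kappa\tau f,
\]
where $f\in\{0,1\}$ equals $1$ if $x-z>\tau+\eta$ and $0$ if $x-z<\tau-\eta$. A \emph{falling detector} uses $z-x$ instead of $x-z$. Detectors with the same input and rate share their variable $z$. Detectors are available only when $w$ is not geometric.
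\end{itemize}
A \emph{circuit} is a finite network of elements in which every cycle contains a register whose weights sum to less than one. An \emph{$\eta$-solution} is a trajectory that obeys these rules and whose variables are at least $-\eta$.

\begin{lemma}
\label{lem:circuit}
For every circuit, all nonnegative initial values and every $\eta>0$, there are an episodic MDP with at most two actions per state, rates, an initial estimate and an $\eta'>0$ with the following property. On every $\eta'$-path given by Lemma~\ref{lem:path}, certain components form an $\eta$-solution of the circuit with these initial values. They are bounded by a constant that depends neither on the rates nor on $\eta$.
\end{lemma}

\subsection{Bootstrapping fails with rapidly varying state frequencies}
\label{sec:varying}

A selector can output more than both of its inputs: it keeps picking $B$ for a while after $x'$ has risen. If the state frequencies can be scheduled, this gain alone sustains an oscillation. The use of an adversarial schedule follows \citet{Williams1993}.

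\begin{proposition}
\label{prop:varying}
If $0<\theta<1$, then $w$ fails for deterministic time-varying state frequencies. This includes the $\lambda$-returns with $0<\lambda<1$.
\end{proposition}

\begin{proof}
Let $l:=(1-\theta)/4$. For each $i$ modulo $3$, take a register $x_i$, a register $j_i$ that tracks $x_i$, and a selector $S_i$ with inputs $(x_i,j_i)$ and cost $1-2l$. Let $x_{i+1}$ track $1/(1+l)$ times the output of $S_i$.

To \emph{run} an element, give it rate $1$ for a time between $L$ and $L+1$, and give all other elements rate $L^{-2}$. Its variables then end within $o(1)$ of their targets and all other variables move by $o(1)$, as $L\to\infty$ and $\eta\to0$. Suppose that
\begin{equation}
\label{eq:invariant}
x_0\ge1,\qquad j_0\le3l/2,\qquad x_1\le l .
\end{equation}

First run $j_1$, $S_1$ and $x_2$, in this order. Since $l<1-2l$, the selector $S_1$ picks $A$. So $j_1\le l+o(1)$ and $x_2\le l/(1+l)+o(1)$.

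Next run $S_0$. Its variables satisfy $A\ge1-o(1)$ and $1-2l-o(1)\le B\le1-l/2+o(1)$, so it picks $B$. Now run $j_0$. The output of $S_0$ rises to at least $1-2l+(1-\theta)-o(1)=1+2l-o(1)$. Finally run $x_1$, which then exceeds $1$.

Condition \eqref{eq:invariant} now holds with all indices increased by one. Repeating the schedule makes each $x_i$ alternate forever between values below $l$ and above $1$.
\end{proof}

\subsection{Other targets with a finite mean horizon fail with constant frequencies}

With constant rates, the circuit has to keep its own time, and Proposition~\ref{prop:convergence} shows that registers and selectors do not suffice. We use detectors in two ways. Rising detectors produce timed jumps, which a chain of selectors turns into a tall, brief spike. Falling detectors then widen this spike into a pulse, which triggers the next spike.

\begin{proposition}
\label{prop:finite}
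If $w$ is not geometric and $\E[N]<\infty$, then $w$ fails for constant state frequencies.
\end{proposition}

\paragraph{The circuit}
Here $0<\theta<1$. Let $\tau:=10^{-4}$, and let $\Gamma$ be large in terms of $\theta$ and $\kappa$. Set
\[
\phi:=\frac{(1-\theta)\tau}{\Gamma},\qquad
\zeta:=\frac{\theta(1-\theta)\kappa\tau}{4\Gamma},\qquad
n:=\lceil1/\zeta\rceil,
\]
and choose $C$ with $3e^{-C/24}\le\zeta^2$. Starting from $\ell_0:=1/\Gamma$ and $\tau_0:=\tau$, define for $1\le i\le n$
\[
\nu_i:=C/\ell_{i-1},\qquad \ell_i:=\zeta/\nu_i,\qquad \tau_i:=\tau_{i-1}+\ell_{i-1}/4 .
\]
Then $\ell_i\le\ell_{i-1}/4$ and $\tau_n<2\tau$. The circuit is a loop with three parts.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Ramp.} A register $r$ tracks $y_L$ at rate $1$.
\item \textbf{Amplifier.} There are $n$ rising detectors with input $r$, thresholds $\tau_i$, indicators $f_i$ and a shared variable $z$ of rate $1/\Gamma$. A register $j_i$ tracks $1/\Gamma$ times the output of detector $i$, and a register $x_0$ tracks $r/\Gamma$. Selector $i$ has inputs $(x_{i-1},j_i)$, cost $i\zeta$ and rate $\nu_i$, and a register $x_i$ tracks its output. The registers $j_i$ and $x_i$ have a large rate $\nu_*$.
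\item \textbf{Line.} Let $y_0:=x_n$, let $L$ be large, and let $K:=2\lceil\log_2L\rceil$. For $0\le i<L$, there are $K$ falling detectors with input $y_i$, thresholds $1,1/2,\dots,2^{1-K}$ and a shared variable $z_i$. A register $y_{i+1}$ tracks the average of their outputs. All these elements have rate $\bar\nu:=\kappa L/(3K)$.
\end{enumerate}
Initially, $B=i\zeta$ in selector $i$, and all other variables of the ramp and the amplifier are zero. The line starts in the state that it would reach, with $\eta=0$, after receiving the input $y_0=\mathbf 1_{[-4\ell_0,0)}$ at negative times. We include this history in the analysis of the line.

Once $\Gamma$ is fixed, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in time, by taking $\nu_*$ and $L$ large and then $\eta$ small. The next two lemmas apply as long as all variables are at most $2$. We verify afterwards that this bound always holds.

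\paragraph{The line delays and widens a spike}
Let $\Lambda:=L(1+\theta)/\bar\nu=3K(1+\theta)/\kappa$, which tends to infinity with $L$.

\begin{lemma}
\label{lem:line}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The value $y_L(t)$ is at most the supremum of $y_0$ on $[t-\Lambda-6-\ell_0,\ t-\Lambda+\ell_0]$, plus $o(1)$. Every variable of the line is at most the past supremum of $y_0$, plus $o(1)$.
\item If $y_0\ge1$ on an interval of length $\ell_n/2$ centred at $c$, then $y_L\ge3/4$ on $[c+\Lambda,\ c+\Lambda+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The register $y_{i+1}$ tracks $(1-\theta)y_i+\theta z_i+(\kappa/K)\Sigma$, where $\Sigma$ is the sum of the thresholds of the detectors with $f=1$. With $u:=(z_i-y_i)^+\le3$, we have
\begin{equation}
\label{eq:dyadic}
u/3-2^{1-K}-\eta\le\Sigma\le2u+2\eta .
\end{equation}
So $y_{i+1}$ tracks $(1-\vartheta)y_i+\vartheta z_i+O(\eta)$ for some time-dependent $\vartheta\in[\theta,\theta+2\kappa/K]$.

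Tracking a signal at rate $\bar\nu$ means averaging it over an exponential delay of mean $1/\bar\nu$, up to an error $\eta$. Hence $y_{i+1}(t)$ is, up to $O(\eta)$, the expected value of $y_i$ after one such delay followed, with probability $\vartheta$, by a second. Iterating gives $y_L(t)=\E\,y_0(t-\Theta)+O(L\eta)$ for a random total delay $\Theta\ge0$, and similarly for the other variables of the line.

Couple each choice of a second delay between Bernoulli variables with parameters $\theta$ and $\theta+2\kappa/K$. This places $\Theta$ between two sums of independent variables, with means $\Lambda$ and $\Lambda+6$ and variances $O(L/\bar\nu^2)=O(K^2/L)=o(1)$. Chebyshev's inequality proves (i).

By the lower bound in \eqref{eq:dyadic}, the signal tracked by $y_{i+1}$ is at least $(1-\vartheta)y_i+\vartheta z_i-2^{1-K}-\eta$, both for $\vartheta=\theta$ and for $\vartheta=\theta+\kappa/(3K)$. Use the second value in $j$ stages and the first in the others. Since $L2^{-K}=o(1)$, we obtain $y_L(t)\ge\E\,y_0(t-\Theta_j)-o(1)$, where $\Theta_j$ has mean $\Lambda+j/L$ and variance $o(1)$. Choosing the best $j\in\{0,\dots,L\}$ for each $t$ proves (ii).
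\end{proof}

\paragraph{The amplifier turns a ramp into a spike}
Let $D:=r-z$. Then $j_i$ tracks
\begin{equation}
\label{eq:j}
\big(z+(1-\theta)D+\kappa\tau_if_i\big)/\Gamma .
\end{equation}

\begin{lemma}
\label{lem:amplifier}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that $D(c)=\tau$, and that $1/2\le\dot D\le3$ and $z\le40/\Gamma$ on $[c,c+\ell_0]$. Then $x_n\ge1$ on a subinterval of $[c,c+\ell_0]$ of length $\ell_n/2$.
\item Suppose that every $f_i$ is nonincreasing on $[t-3\ell_0,t]$ outside a set of measure $O(\eta)$. Then $x_n(t)\le3/\Gamma$.
\end{enumerate}
\end{lemma}

In (ii), the variables of the ramp and the amplifier are extended to negative times by their initial values.

\begin{proof}
(i) Let $c_i$ be the time at which $D=\tau_i$. Then $\ell_{i-1}/12\le c_i-c_{i-1}\le\ell_{i-1}/2$, so the intervals $[c_i,c_i+\ell_i]$ are nested. We show by induction that
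\begin{equation}
\label{eq:level}
x_i\ge\phi+(i+3)\zeta\qquad\text{on }[c_i+o(1),\ c_i+\ell_i].
\end{equation}
For $i=0$, this holds because $x_0\ge\tau/\Gamma-o(1)$ and $\tau/\Gamma>\phi+3\zeta$.

On $[c,c+\ell_0]$, the continuous part of \eqref{eq:j} is within $43/\Gamma^2$ of $\phi$, and $43/\Gamma^2\le\zeta/8$ for large $\Gamma$. Hence $|j_i-\phi|\le\zeta/4$ on $[c+o(1),c_i-o(1)]$, and $j_i\ge\phi+\kappa\tau/\Gamma-\zeta/4$ from time $c_i+o(1)$. Before $c_i$, selector $i$ has a time of at least $\ell_{i-1}/24$ to settle. By the choice of $C$, at time $c_i$ it satisfies
\[
A\ge\phi+(i+7/4)\zeta,\qquad |B-\phi-i\zeta|\le\zeta/2 .
\]
The bound on $A$ persists until $c_i+\ell_i$, by the induction hypothesis. Meanwhile $B$ rises by at most $\nu_i\ell_i=\zeta$ and stays above $\phi+(i-1/2)\zeta-o(1)$. The selector therefore picks $B$. From time $c_i+o(1)$, its output is at least
\[
\phi+(i-1/2)\zeta+(1-\theta)\kappa\tau/\Gamma-o(1)\ge\phi+(i+7/2)\zeta-o(1).
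\]
This proves \eqref{eq:level}. Taking $i=n$ gives (i).

(ii) The continuous part of \eqref{eq:j} has slope at most $3/\Gamma$. So within the given window, $j_i$ rises by at most $3\ell_{i-1}/\Gamma+o(1)$ over any time span of length $\ell_{i-1}$. The target of $B$ then exceeds $B$ by at most this amount plus $\zeta^2$. When the selector picks $B$, we have $B\le A+\eta$. Finally, $A$ exceeds the supremum of $x_{i-1}$ over the last $\ell_{i-1}$ time units by at most $\zeta^2+\eta$. Whichever variable is picked,
\[
x_i(t')\le\sup_{[t'-\ell_{i-1}-o(1),\,t']}x_{i-1}+2\zeta^2+3\ell_{i-1}/\Gamma+o(1).
\]
Apply this for $i=n,\dots,1$, starting from $t'=t$. The windows stay inside $[t-3\ell_0,t]$ because $\sum_i\ell_i\le2\ell_0$. Since $x_0\le2/\Gamma+o(1)$, we obtain $x_n(t)\le2/\Gamma+4\zeta+6/\Gamma^2+o(1)\le3/\Gamma$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:finite}}
While all variables are at most $2$, we have $x_0,j_i\le3/\Gamma$. The variables and output of each selector are bounded by the past suprema of its two targets, up to $o(1)$, so all $x_i$ are at most $3/2$. By Lemma~\ref{lem:line}.(i), the line and the ramp stay below $3/2+o(1)$. Hence the bound $2$ is never reached.

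Call $[c,c+4\ell_0]$ a \emph{spike} if $y_0\ge1$ on a subinterval of length $\ell_n/2$. The history of the line contains the spike $[-4\ell_0,0]$. Suppose that, up to the present, $y_0\le3/\Gamma$ outside spikes whose starting times are at least $\Lambda-1$ apart.

By Lemma~\ref{lem:line}, a spike starting at $c$ produces a \emph{pulse}, namely the interval $[c+\Lambda-\ell_0,\ c+\Lambda+7]$. Outside the pulses, $y_L\le4/\Gamma$. Within each pulse, $y_L\ge3/4$ for one unit of time that begins at most $5\ell_0$ after the start of the pulse. For large $\Lambda$, it follows that $r\le5/\Gamma$ at the start of each pulse. It also follows that $z\le40/\Gamma$ at all times, because $z$ has rate $1/\Gamma$ and each pulse adds at most $16$ to the integral of $y_L$.

Follow $D$ through one pulse.
\begin{itemize}
\item During the first $5\ell_0$ time units, $r\le16/\Gamma$, so $D<\tau/2$.
\item Then $1/2\le\dot D\le3$ until $r$ reaches $1/8$. So $D$ crosses $\tau$ at a time $c'$ with $|c'-c-\Lambda|\le1$, and it crosses all thresholds before $c'+\ell_0$.
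\item The ramp reaches $0.47$ within one unit of time. It then stays above $0.47e^{-7}-o(1)>4\tau$ until the pulse ends, so $D$ stays above all thresholds.
\item After the pulse, $\dot D\le-\tau/4$ whenever $D\ge\tau/2$. So $D$ falls through the thresholds once and stays below them until the next pulse.
\end{itemize}
Thus, outside a set of measure $O(\eta)$ per pulse, the indicators $f_i$ increase only during $[c',c'+\ell_0]$. By Lemma~\ref{lem:amplifier}, $[c',c'+4\ell_0]$ is a spike, and $y_0\le3/\Gamma$ at all other times up to the next pulse.

By induction, spikes recur forever. The register $y_0$ alternates between values above $1$ and below $3/\Gamma$, and Lemmas~\ref{lem:path} and~\ref{lem:circuit} transfer this oscillation to $(q_k)$.\hfill$\square$

\subsection{Other targets with an infinite mean horizon fail with constant frequencies}

When $\theta=0$, a long corridor of frequently updated states transmits the true cost of the current policy. One state with a choice of actions is then enough.

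\begin{proposition}
\label{prop:infinite}
If $\E[N]=\infty$ and $w_\infty<1$, then $w$ fails for constant state frequencies.
\end{proposition}

\begin{proof}
Let $m$ be the smallest integer with $w_m>0$, and let $\rho>0$ be small. A state $d$ has two actions. Action $a$ costs nothing and leads, through a corridor of exactly $m$ steps, to state $z_1$ or $z_2$ with equal probability. Action $a'$ costs $\rho$ and leads in the same way to $z_3$. Each $z_i$ moves to a uniformly random position in a corridor of $M$ states, the \emph{buffer}. The last buffer state returns to $d$ with probability $1-\rho$ and terminates otherwise.

The states $z_1$ and $z_2$ have a large rate $\nu_1$ and a small rate $\nu_2$. The state $d$ and the buffer have a very large rate $\nu_*$. All other states, including $z_3$, have rate $1$. We write $z_i$ also for the cost estimate of that state, and we let $f(t)$ indicate that $a'$ is selected. Initially $(z_1,z_2,z_3)=(1,1/2,1/4)$, the estimates of $a$ and $a'$ are $w_m/2$ and $\rho$, and all other estimates are zero. We take $R=\bar J=1$ in Lemma~\ref{lem:path}.

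\emph{Step 1: the states $z_i$ follow $f$.} The times at which an episode visits $d$ and the buffer have the same law under both policies. So the target of a buffer state or a state $z_i$ has the form
\[
y_s=g_sf+Q_sx+e_s,\qquad |e_s|\le3p_s .
\]
Here $x$ is the vector of buffer estimates and $g_s$ is the expected cost of $N$ steps when $f=1$. The row $Q_s$ lists the probabilities of being in each buffer state after $N$ steps, and $p_s$ is the probability of being in any other non-terminal state.

Let $y,g,Q,e$ collect the entries and rows of the buffer states. For $s=z_i$, let $W:=Q_s(I-Q)^{-1}$. Then
\begin{equation}
\label{eq:buffer}
y_s+W(y-x)=(g_s+Wg)f+(e_s+We).
\end{equation}
Mark off independent successive horizons along an episode from $s$. Let $\bar p$ be the probability that some mark falls on a non-terminal state outside the buffer. Then $|e_s+We|\le3\bar p$. Also, $g_s+Wg$ is the expected cost before the first such mark when $f=1$, which is $1-\rho+O(\bar p)$.

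An episode enters the buffer $1/\rho$ times on average. Each stay has a length that is uniform on $M$ values and is followed by at most $m+1$ states outside the buffer. Any $M$ consecutive terms of the renewal sequence sum to at most $\sum_{j<M}u_j$. Hence
\[
\bar p\le\frac{m+1}{\rho}\cdot\frac1M\sum_{j<M}u_j ,
\]
which tends to zero as $M\to\infty$ by the elementary renewal theorem, because $\E[N]=\infty$.

Since $y-x=\dot x/\nu_*+O(\eta)$, integration by parts shows that the term $W(y-x)$ in \eqref{eq:buffer} changes $z_i$ by $O(1/\nu_*+\eta)$. So $z_i$ stays close to the solution of
\[
\dot{\bar z}_i=\nu_i(f-\bar z_i),\qquad \bar z_i(0)=z_i(0),\qquad \nu_3:=1 .
\]
The target of $a$ minus the target of $a'$ is exactly $w_m\big((z_1+z_2)/2-z_3\big)-\rho$, and the state $d$ tracks this difference at rate $\nu_*$. Fix $\nu_1$, $\nu_2$ and $\eta_0>0$, and then choose $\rho$, $M$, $\nu_*$ and $\eta$ in this order. We obtain $|z_i-\bar z_i|\le\eta_0$ and
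\[
f=1\ \text{ if }\Phi>\eta_0,\qquad f=0\ \text{ if }\Phi<-\eta_0,\qquad\text{where }\Phi:=\frac{\bar z_1+\bar z_2}{2}-\bar z_3 .
\]

\emph{Step 2: this relay oscillates.} Let $o(1)$ now refer to $\nu_1\to\infty$ and $\nu_2,\eta_0\to0$. Suppose that at some time
\begin{equation}
\label{eq:relay}
\Phi\ge2\eta_0,\qquad \omega:=\bar z_2\in[1/4,3/4],\qquad \bar z_3=\omega/2+o(1).
\end{equation}
This holds initially. Over bounded time intervals, $\bar z_2=\omega+o(1)$.

While $\Phi>\eta_0$, we have $f=1$. So $\Phi$ does not decrease until $\bar z_1\ge1-2/\nu_1$, and afterwards $\Phi=(1+\omega)/2-\bar z_3+o(1)$. Hence $\Phi$ falls to $\eta_0$ when $\bar z_3=(1+\omega)/2+o(1)$, after a time $\log\frac{2-\omega}{1-\omega}+o(1)$.

From then on, as long as $\Phi\ge-2\eta_0$, we have $\bar z_3\le(1+\omega)/2+o(1)$. We also have, whatever the value of $f$,
\[
\frac{\mathrm d}{\mathrm dt}\Big(\bar z_3-\frac{\bar z_1}{\nu_1}\Big)=\bar z_1-\bar z_3\ge\bar z_3-\bar z_2-4\eta_0 .
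\]
The right-hand side starts at $(1-\omega)/2+o(1)$ and remains above $1/10$. So $\Phi$ reaches $-2\eta_0$ within a time $o(1)$.

The system is symmetric under $(f,\bar z_i)\mapsto(1-f,1-\bar z_i)$. A phase with $f=0$ of length $\log\frac{1+\omega}{\omega}+o(1)$ therefore follows, after which the first and third conditions in \eqref{eq:relay} hold again. Over this cycle, $\bar z_2$ changes by
\[
\nu_2\big(\psi(1-\omega)-\psi(\omega)+o(1)\big),\qquad\text{where }\psi(u):=u\log(1+1/u).
\]
Since $\psi$ is strictly increasing, this change points towards $1/2$ when $\omega$ is near $1/4$ or $3/4$. So the second condition is also preserved. The cycle repeats forever, and $z_3$ oscillates with amplitude $1/2-o(1)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Why geometric weights are special}

The proof of Lemma~\ref{lem:circuit} shows that an outdated estimate $j$ steps ahead influences a decision with weight $u_j$ once the states in between have settled. For a $\lambda$-return, this weight is $1-\lambda$ at every distance. For any other target, it depends on the distance. Two routes to the same outdated state then look different, and the greedy policy will pay to take one of them. Section~\ref{sec:results} shows that any such payment can be amplified.

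This applies to all $n$-step returns with $2\le n<\infty$, to $\lambda$-returns with $\lambda>0$ truncated at a finite horizon of at least two, and to the mixed Monte Carlo target of \citet{Bellemare2016}. It also applies to targets whose weights are arbitrarily close to geometric.

\subsection{State frequencies may be learned from the data}

Condition \eqref{eq:slow} requires neither knowledge of the state frequencies nor their convergence. For example, keep a replay buffer that gains one visited state per episode. Draw each initial state from a fixed mixture of this buffer and a distribution with full support, and draw the initial action uniformly. Then $\|\mu_{k+1}-\mu_k\|=O(1/k)$, so \eqref{eq:slow} holds whenever $k\alpha_k\to\infty$. TD($\lambda$) control therefore converges under this scheme, although the sampled states depend on the past policies. Proposition~\ref{prop:varying} shows that \eqref{eq:slow} cannot simply be removed.

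\subsection{Limitations}

The results concern tabular estimates and initial-visit updates. They are asymptotic, and the constant in Lemma~\ref{lem:switches} is too large to give a useful rate. The counterexamples use discount factors close to one, widely separated state frequencies and chosen initial estimates. They rule out a general convergence theorem, but they do not show that failure is common. We have not determined, for a given non-geometric target, the smallest discount factor at which it fails.

\section{Conclusion}

When the actions of each state are sampled uniformly and the state frequencies are fixed, optimistic policy iteration converges on every finite MDP exactly when its target is a $\lambda$-return. When the frequencies may vary arbitrarily, only the one-step and Monte Carlo returns keep this guarantee. Convergence rests on the absence of regret in each state, which survives bootstrapping even though monotone policy improvement does not.

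Three questions remain: (1) finding finite-time bounds for $\lambda$-returns, (2) locating the critical discount factor of the $n$-step return, and (3) determining which forms of function approximation preserve the absence of regret.

\appendix
\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:basic}}
We use Proposition~4.7 of \citet{Bertsekas1996}. It concerns iterations $q_{k+1}=q_k+\alpha'_k(H_kq_k-q_k+e_k)$ with componentwise Robbins--Monro step sizes $\alpha'_k$ and conditionally centred noise $e_k$ of variance $O(1+\|q_k\|^2)$. It states that such an iteration is almost surely bounded if $\|H_kq\|_\xi\le\bar\gamma\|q\|_\xi+C$ for some $\bar\gamma<1$ and $C$. Our update has this form with $\alpha'_k=\alpha_k\mu_k$. The series in (i) are then martingales with almost surely summable conditional variances, so they converge.

Let $\tilde q_k:=q_k+\sum_{j\ge k}\alpha_j(X_j-\mu_j\delta_j)$. Then $\tilde q_k-q_k\to0$ and
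\begin{equation}
\label{eq:tilde}
\tilde q_{k+1}=(1-\alpha_k\mu_k)\tilde q_k+\alpha_k\mu_k\big(H_{\pi_k}\tilde q_k+o(1)\big).
\end{equation}
Since $H_\pi q_*\le q_*$, the inequality $q\le q_*+c\xi$ with $c\ge0$ implies $H_\pi q\le q_*+\bar\gamma c\xi$. By \eqref{eq:tilde}, the number $c:=\limsup_k\|(\tilde q_k-q_*)^+\|_\xi$ satisfies $c\le\bar\gamma c$. This proves (ii).

Near $q_*$, every greedy policy $\pi$ is optimal, so $H_\pi q_*=q_*$. By \eqref{eq:tilde}, every sufficiently small $\|\cdot\|_\xi$-ball around $q_*$ is invariant for $(\tilde q_k)$ from some time on. This proves (iii).\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:path}}
Let $M_k:=\sum_{j<k}\alpha_j(X_j-\mu_j\delta_j)$, stopped when $\|q_k\|$ first exceeds $R+\bar J+2$. Each pair of the given MDP is sampled with probability $O(\varepsilon)$. Doob's inequality therefore gives $\Prob(\sup_k\|M_k\|>\eta_1)=O(\varepsilon/\eta_1^2)$ for each $\eta_1>0$.

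Suppose that $\sup_k\|M_k\|\le\eta_1$. Let $x$ interpolate linearly between the values $x(\varepsilon t_k):=-q_k+M_k$, and let $\pi(t):=\pi_k$ on $[\varepsilon t_k,\varepsilon t_{k+1})$. Until the stopping time, $\pi(t)$ minimises $x(t)$ up to $O(\eta_1+\varepsilon)$. Moreover, $x$ tracks its undiscounted target with an error $O(\eta_1+\varepsilon+1-\gamma)$, because the MDP is episodic.

It remains to bound $x$. Take $\xi$ and $\bar\gamma$ for $\gamma=1$. Let $J^+\le\bar J$ be the largest expected total cost from each pair, and choose $c>0$ with $c\xi\le\min\{\eta,1\}$. Every undiscounted target map sends the box $\{-c\xi\le x\le J^++R+c\xi\}$ into the same box with $\bar\gamma c$ in place of $c$. So $x$ stays in this box once the tracking error is below $(1-\bar\gamma)c$. In particular, the stopping time is infinite. Choosing $\eta_1$, $1-\gamma_0$ and $\varepsilon$ small completes the proof.\hfill$\square$

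\paragraph{Proof of Lemma~\ref{lem:circuit}}
We first construct the MDP. Let $\rho>0$ be small and $\nu^\dagger$ large.
\begin{itemize}
\item A register of rate $\nu$ is a single-action state of rate $\theta\nu/\rho$. It stays in place with probability $1-\rho$. Otherwise it moves to one of the registers or elements that it tracks, with probabilities given by its weights, and it terminates with the remaining probability.
\item A selector is a state with the rate of the element. One action leads to $x$. The other costs $\Delta$ and leads to $x'$.
\item A detector contains a state $g_0$ with the rate of the element, which leads to $x$ and whose estimate is $z$. It also contains a corridor $\cdots\to g_2\to g_1\to g_0$ of rate $\nu^\dagger$. It is entered through a decision state of rate $\nu^\dagger$. In a rising detector, one action of this state leads to $g_{h-1}$, and the other costs $\kappa\tau$ and leads to $g_{h'-1}$. A falling detector exchanges $h$ and $h'$.
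\end{itemize}
The condition on cycles makes this MDP episodic, and $\bar J$ depends neither on $\rho$ nor on the rates. Below, $o(1)$ refers to $\rho\to0$ and $\nu^\dagger\to\infty$, followed by $\eta'\to0$. All bounds are uniform over bounded estimates.

\emph{Registers and selectors.} Fix the current policy and estimates, and let $V(s)$ be the estimate of the selected action in $s$. Let $U_j(s)$ be the expected cost of $j$ steps from $s$ plus the final value of $V$, computed as if registers were absorbing. This modification changes the $j$-step target by $O(\min\{1,\rho j\})$. It therefore changes the target of every state by $o(1)$. In particular, the variables $A$, $B$ and $z$ track the stated signals.

Now consider a register $x$, and let $s'$ be the random state that it enters on leaving. Conditioning on the step at which it leaves shows that its target minus $x$ equals
\[
\rho\sum_{i,j\ge0}(1-\rho)^iw_{i+1+j}\Big(\E U_j(s')-x+O(\min\{1,\rho j\})\Big).
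\]
Since $\sum_{i,j}w_{i+1+j}=\E[N]=1/\theta$, dominated convergence turns this into
\[
\frac\rho\theta\big(\E\out(s')-x+o(1)\big),\qquad\text{where }\out(s):=\theta\sum_{j\ge0}\Prob(N>j)\,U_j(s).
\]
So the register tracks $\E\out(s')$ at rate $\nu$. If $s$ is itself a register, then $\out(s)$ is its estimate.

\emph{Outputs.} Let $s$ be any other state. Suppose that its selected action has cost $c$, successor $s'$ and target $y:=c+\sum_jw_{j+1}U_j(s')$. Using $U_{j+1}(s)=c+U_j(s')$ and $\Prob(N>j)=\Prob(N>j+1)+w_{j+1}$, we obtain
\begin{equation}
\label{eq:out}
\out(s)=c+\out(s')-\theta\big(y-V(s)\big).
\end{equation}
For a selector, $y=c+\out(s')$, so \eqref{eq:out} gives the stated output $\theta V+(1-\theta)y$.

\emph{Detectors.} The variables $x$ and $z$ have Lipschitz constants that do not depend on $\rho$ or $\nu^\dagger$. By induction on $j$ and the renewal equation, the estimate of $g_j$ is $x-u_j(x-z)+o(1)$, provided that it is initialised at $x-u_j(x-z)$. In the same way, the two estimates of the decision state of a rising detector are
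\[
x-u_h(x-z)+o(1)\qquad\text{and}\qquad\kappa\tau+x-u_{h'}(x-z)+o(1).
\]
So the costly action is selected when $x-z>\tau+o(1)$, and it is not selected when $x-z<\tau-o(1)$. The falling detector is symmetric. Finally, $y-V=o(1)$ at the decision state and at each $g_j$ with $j\ge1$, whereas $y-V=x-z$ at $g_0$. Applying \eqref{eq:out} along the corridor gives the output $\kappa\tau f+x-\theta(x-z)+o(1)$, as required.\hfill$\square$

\end{document}
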